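# On the Characterization of Input-Degradedness by Block Decoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nasser proved that a channel $W$ is input-degraded from $W'$ if and only if every randomized single-letter decoder performs at least as well on $W'$ as on $W$, under every prior on the messages. We determine how far this criterion survives, for finite alphabets, when the priors or the decoders are restricted. Suppose that the comparison holds for randomized decoders of blocklength $n$ and priors whose entries differ by a factor of at most $\kappa$. Then $W'$ simulates $W$ with error at most $\kappa^{-1}\tau(\tau/\bar\tau)^{n-1}$, where $\tau$ and $\bar\tau$ are the Doeblin and max-Doeblin coefficients of $W$. Nasser's theorem is the case $n=1$, $\kappa\to\infty$. We find the exact exponential rate of the worst-case error for every $W$. The formula is regularized in general, and it reduces to $\tau/\bar\tau$ if, for example, $W$ has a zero entry. For deterministic decoders with equiprobable messages, the worst-case error is $e^{-\Theta(n)}$ for every fixed $W$ that has positive capacity and is not input-equivalent to a deterministic channel. Over all channels having two rows at least a fixed positive distance apart, it is $\Theta(1/n)$.

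## I. Introduction

Since the work of Blackwell [1] and Shannon [2], channels have been compared in two ways: by asking whether one can simulate the other, and by asking whether one does at least as well as the other in a family of tasks. Nasser [3] studied simulation by a randomizer placed at the input, and called the resulting order *input-degradedness*. He showed that $W$ is input-degraded from $W'$ exactly when $W'$ gives at least the success probability of $W$ for every randomized decoder and every prior, the encoder being optimized for each channel [3, Theorem 2]. His analogue of the Blackwell-Sherman-Stein theorem is deduced from this result.

The proof uses priors in which one message has vanishing probability. In the coding problem that motivates the order, messages are equiprobable and the decoder is a deterministic function of a block of outputs. For this problem, [3, Proposition 3] shows only that input-degradedness is sufficient. In this paper, we ask how large the simulation error, or *input deficiency*, can be if $W'$ does at least as well as $W$ in every task of a restricted family.

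Two lines of work are closest to this question. Jenčová [4], [5] obtained approximate comparison theorems for pre-processings of classical and quantum channels; see [6] for a weighted input deficiency. Her criteria use arbitrary payoffs, or ensembles with an ancillary system. In keyless authentication, Jiang [7] and Tu and Lai [8] exploit an output distribution that the adversary's channel cannot imitate. In particular, Jiang precedes a codeword by a constant prefix and tests the empirical distribution of the received prefix. A qualitative converse to [3, Proposition 3], for channels of positive capacity, can be deduced from this construction. In general, such a test resolves deficiencies only down to the order $n^{-1/2}$.

We show that for a fixed channel of positive capacity, decoders resolve exponentially small deficiencies, and we prove corresponding lower bounds. For randomized decoders, we determine the worst-case deficiency, as a function of the blocklength $n$ and of the permitted imbalance of the prior, up to a factor $O(n)$. For deterministic decoders, we determine its order in the exponent, but not the constant.

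Section II fixes the notation. Section III treats randomized decoders and contains the extension of Nasser's theorem (Theorem 1 and its corollaries). Section IV treats deterministic decoders. There we show that it suffices to examine decoders that are already reliable for $W$, at any prescribed rate below its capacity (Theorem 2). We then classify all channels by the decay of the worst-case deficiency (Theorem 3), and we find the optimal order of a bound that is uniform in the channel (Theorem 4).

## II. Preliminaries

### A. Channels and their coefficients

All alphabets are finite, $|\mathcal Y|\ge2$, and logarithms are natural. For real vectors $f,q$ on the same set, write $\langle f,q\rangle=\sum_yf(y)q(y)$ and $\langle q\rangle=\sum_yq(y)$. The indicator vector of $y$ is $e_y$.

Let $W\in\mathrm{DMC}_{\mathcal X,\mathcal Y}$ be a channel from $\mathcal X$ to $\mathcal Y$. Its rows are $W_x=W(\cdot|x)$, their convex hull is $\mathrm{co}(W)$, and $h_W(f)=\max_x\langle f,W_x\rangle$. The memoryless extension $W^n$ has rows $W_{\mathbf x}=W_{x_1}\otimes\cdots\otimes W_{x_n}$. The capacity $C(W)$ is zero exactly when all rows coincide. Define
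$$\mu(y)=\min_xW(y|x),\qquad\bar\mu(y)=\max_xW(y|x),\qquad\tau=\langle\mu\rangle,\qquad\bar\tau=\langle\bar\mu\rangle .$$
The numbers $\tau\le1\le\bar\tau$ are the *Doeblin* and *max-Doeblin* coefficients [9]. We have $\tau<1$ if and only if $C(W)>0$. The smallest entry of $W$ is denoted by $w$, and its smallest positive entry by $\omega$.

### B. Input deficiency

Throughout, $W'$ is a channel with output alphabet $\mathcal Y$ and an arbitrary finite input alphabet. We call $W$ *input-degraded* from $W'$ if $W=W'\circ V$ for some channel $V$. This is equivalent to $\mathrm{co}(W)\subset\mathrm{co}(W')$ [3, Proposition 1]. The *input deficiency* is
$$\delta(W,W')=\min_V\max_x\|W_x-(W'\circ V)_x\|_{TV}.$$
It vanishes exactly when $W$ is input-degraded from $W'$. The rows of $V$ can be optimized separately, so the minimax theorem gives (compare [4, Section 3.3.1])
$$\delta(W,W')=\max_x\min_{Q\in\mathrm{co}(W')}\|W_x-Q\|_{TV}=\max_{f:\mathcal Y\to[0,1]}\big(h_W(f)-h_{W'}(f)\big).\tag{1}$$

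### C. Decoders

A *randomized decoder* of blocklength $n$ is a channel $D$ from $\mathcal Y^n$ to a finite set $\mathcal U$. Under a prior $p$ on $\mathcal U$ and the best encoder, its success probability is
$$P_c(p,W^n,D)=\sum_up(u)\,h_{W^n}\big(D(u|\cdot)\big).$$
An *$(n,M)$-decoder* is a deterministic mapping $\mathcal D:\mathcal Y^n\to\{1,\dots,M\}$. With equiprobable messages and the best encoder, its error probability is
$$P_{e,\mathcal D}(W)=1-\frac1M\sum_{j=1}^M\max_{\mathbf x}W_{\mathbf x}\big(\mathcal D^{-1}(j)\big).$$

## III. Randomized decoders and priors of bounded ratio

### A. A characterization in terms of translations

**Definition 1.** Let $n\ge1$ and $1\le\kappa<\infty$. We write $W\preceq_{n,\kappa}W'$ if $P_c(p,W^n,D)\le P_c(p,W'^n,D)$ for every randomized decoder $D$ of blocklength $n$ and every prior with $\max p\le\kappa\min p$. We set
$$\delta_{n,\kappa}(W)=\sup\{\delta(W,W'):\ W\preceq_{n,\kappa}W'\}.$$

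Uniform priors correspond to $\kappa=1$. In that case, the next proposition is a support-function form of Lutwak's criterion for containment up to translation [10].

**Proposition 1.** *We have $W\preceq_{n,\kappa}W'$ if and only if there exists $v\in\mathbb R^{\mathcal Y^n}$ such that*
$$\mathrm{co}(W^n)+tv\subset\mathrm{co}(W'^n)\qquad\text{for }t\in\{1,\kappa\}.\tag{2}$$

*Proof.* Assume (2). Then $\langle v\rangle=0$, and by convexity the inclusion holds for all $t\in[1,\kappa]$. Taking $t=(\max p)/p(u)$, we get
$$p(u)h_{W'^n}(D(u|\cdot))\ge p(u)h_{W^n}(D(u|\cdot))+(\max p)\langle D(u|\cdot),v\rangle .$$
The last terms sum to zero over $u$, so $W\preceq_{n,\kappa}W'$.

Conversely, describe the polytope $\mathrm{co}(W'^n)$ by finitely many inequalities $\langle d_j,q\rangle\le h_{W'^n}(d_j)$, $j\in\mathcal J$. Put $\gamma_j=h_{W'^n}(d_j)-h_{W^n}(d_j)$ and $\mathcal U=\mathcal J\times\{1,\kappa\}$. Condition (2) says that $\langle d_j,v\rangle\le\gamma_j/t$ for all $(j,t)\in\mathcal U$. If this system has no solution, Farkas' lemma gives $\lambda_{j,t}\ge0$ with
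$$\sum_{j,t}\lambda_{j,t}d_j=0,\qquad\sum_{j,t}\lambda_{j,t}\gamma_j/t<0 .$$
For small $\epsilon>0$, the functions $D((j,t)|\cdot)=|\mathcal U|^{-1}+\epsilon\lambda_{j,t}d_j$ form a randomized decoder. Let $p(j,t)$ be proportional to $1/t$. Then $P_c(p,W'^n,D)-P_c(p,W^n,D)$ is a positive multiple of the second sum, so $W\preceq_{n,\kappa}W'$ fails. ∎

### B. Doeblin coefficients relative to a half-space

The largest channels that fail to simulate $W$ are obtained by cutting the probability simplex with a half-space. We therefore need Doeblin coefficients relative to such a cut. Conic Doeblin coefficients and their dual forms have been studied for quantum channels in [11].

Let $\mathcal G$ be the set of functions $g:\mathcal Y\to[0,\infty)$ with $\min g=0$ and $h_W(g)=1$. It contains $(1-e_y)/(1-\mu(y))$ for every $y$. For $g\in\mathcal G$, the polyhedral cone
$$\mathcal C_g=\{q\in[0,\infty)^{\mathcal Y}:\ \langle g,q\rangle\le\langle q\rangle\}$$
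contains the rows of $W$. For vectors on $\mathcal Y^n$, write $q\ge_gq'$ if $q-q'$ is a finite sum of products $q_1\otimes\cdots\otimes q_n$ with all $q_i\in\mathcal C_g$. Expanding the product shows that
$$q_i\in\mathcal C_g\ \text{ and }\ q_i'-q_i\in\mathcal C_g\ \text{ for all }i\quad\Longrightarrow\quad\textstyle\bigotimes_iq_i'\ \ge_g\ \bigotimes_iq_i\ \ge_g\ 0.\tag{3}$$
Let $\ell(g)=\min_x\langle g,W_x\rangle$, and define
$$a_n(g)=\max\{\langle\nu\rangle:\ \nu\in\mathbb R^{\mathcal Y^n},\ W_{\mathbf x}\ge_g\nu\text{ for all }\mathbf x\in\mathcal X^n\},$$
$$b(g)=\max\{\bar\tau,\ \langle g,\bar\mu\rangle+1-\ell(g)\},\qquad R_n=\sup_{g\in\mathcal G}\frac{a_n(g)}{b(g)^n}.$$
Note that $0\le a_n(g)\le1\le b(g)$. We put $a_0(g)=R_0=1$.

A *$g$-partition of order $n$* is a finite family $(F_j)$ of real functions on $\mathcal Y^n$ that sum to $1$ and satisfy $\langle F_j,q\rangle\ge0$ whenever $q\ge_g0$. Its *lower sum* is $\sum_j\min_{\mathbf x}\langle F_j,W_{\mathbf x}\rangle$. Its *upper sum* is the same expression with maxima.

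**Lemma 1.** *Let $g\in\mathcal G$.*

- *The least lower sum of a $g$-partition of order $n$ is $a_n(g)$.*
- *Some $g$-partition of order $n$ has upper sum $b(g)^n$.*
- *We have $a_{n+m}(g)\le a_n(g)a_m(g)$ and $a_n(g)\le\min\{\tau,\langle g,\mu\rangle\}^n$.*

*Proof.* If $\nu$ is feasible for $a_n(g)$, then $\langle\nu\rangle=\sum_j\langle F_j,\nu\rangle$ is at most the lower sum of $(F_j)$. The dual of the linear program defining $a_n(g)$ minimizes $\sum_{\mathbf x}\langle F_{\mathbf x},W_{\mathbf x}\rangle$ over $g$-partitions indexed by $\mathcal X^n$. Strong duality gives the first claim.

Tensor products of $g$-partitions are $g$-partitions, and their lower and upper sums multiply. The partition $(e_y)_y$ has sums $\tau$ and $\bar\tau$. The partition consisting of $1-g$ and the functions $g(y)e_y$ has sums $\langle g,\mu\rangle$ and $\langle g,\bar\mu\rangle+1-\ell(g)$. The other claims follow. ∎

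### C. The worst-case deficiency

**Theorem 1.** *For every channel $W$, every $n\ge1$ and every $\kappa\ge1$,*
$$\frac{\omega R_n}{2\kappa n}\ \le\ \delta_{n,\kappa}(W)\ \le\ \frac{\tau R_{n-1}}{\kappa}.$$
*The limit $\rho(W)=\lim_{n\to\infty}\delta_{n,\kappa}(W)^{1/n}$ exists, does not depend on $\kappa$, and equals $\inf_{n\ge1}R_n^{1/n}$.*

*Proof.* We begin with the upper bound. Let $W\preceq_{n,\kappa}W'$ with $\delta=\delta(W,W')>0$, and let $v$ satisfy (2). Choose $f$ attaining the maximum in (1). After subtracting a constant, we may assume that $\min f=0$. Put $c=h_{W'}(f)$, and let $P$ be a row of $W$ with $\langle f,P\rangle=c+\delta$. Then $g=f/(c+\delta)$ belongs to $\mathcal G$, and the rows of $W'$ belong to $\mathcal C_g$.

Let $F$ be a member of a $g$-partition of order $n-1$. The functionals $(c-f)\otimes F$ and $e_y\otimes F$ are nonnegative on $\mathrm{co}(W'^n)$. Evaluate the first at the points $P\otimes W_{\mathbf x}+v$ and the second at the points $W_x\otimes W_{\mathbf x}+\kappa v$. This gives
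$$\langle(c-f)\otimes F,v\rangle\ge\delta\max_{\mathbf x}\langle F,W_{\mathbf x}\rangle,\tag{4}$$
$$-\kappa\langle e_y\otimes F,v\rangle\le\mu(y)\min_{\mathbf x}\langle F,W_{\mathbf x}\rangle.\tag{5}$$
Sum (4) over a partition with upper sum $b(g)^{n-1}$, and use $\langle v\rangle=0$. Multiply (5) by $f(y)$, and sum over $y$ and over a partition with lower sum $a_{n-1}(g)$. We obtain
$$\delta\,b(g)^{n-1}\le-\langle f\otimes1,v\rangle\le\kappa^{-1}\langle f,\mu\rangle\,a_{n-1}(g).$$
Since $\langle f,\mu\rangle\le\tau$, the upper bound follows.

For the lower bound, fix $g\in\mathcal G$ and write $a=a_n(g)$ and $b=b(g)$. We may assume that $a>0$. Let $\nu$ attain $a_n(g)$, and let $e_*\in\mathcal C_g$ be the indicator of a zero of $g$. Put $\Lambda=\bar\mu+(b-\bar\tau)e_*$, so that $\langle\Lambda\rangle=b$. Each $\Lambda-W_x$ belongs to $\mathcal C_g$, because it is nonnegative and
$$\langle g,\Lambda-W_x\rangle\le\langle g,\bar\mu\rangle-\ell(g)\le b-1=\langle\Lambda-W_x\rangle .$$
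Define
$$\epsilon=\frac{a}{2\kappa nb^n},\qquad N=(\Lambda+\epsilon e_*)^{\otimes n}-\Lambda^{\otimes n},\qquad u=N-\frac{\langle N\rangle}{a}\nu .$$
Then $N\ge_g0$ and $\langle u\rangle=0$. Since $n\epsilon\le1/2$ and $b\ge1$,
$$\langle N\rangle\le b^n(e^{n\epsilon}-1)\le2n\epsilon b^n=a/\kappa .$$
For every $\mathbf x\in\mathcal X^n$, with tensor factors placed in the indicated coordinates,
$$\bigotimes_i(W_{x_i}-\epsilon e_*)+N-W_{\mathbf x}=\sum_{\emptyset\ne S\subset\{1,\dots,n\}}\epsilon^{|S|}e_*^{\otimes S}\otimes\Big(\Lambda^{\otimes S^c}+(-1)^{|S|}\bigotimes_{i\notin S}W_{x_i}\Big)\ge_g0,$$
where the inequality follows from (3). For $t\in\{1,\kappa\}$, the number $s=t\langle N\rangle/a$ lies in $[0,1]$. Therefore
$$\bigotimes_i(W_{x_i}-\epsilon e_*)+tu\ \ge_g\ (t-1)N+(1-s)W_{\mathbf x}+s(W_{\mathbf x}-\nu)\ \ge_g\ 0.\tag{6}$$

Let the rows of $W'$ be $(1-\epsilon)Q+\epsilon e_*$, where $Q$ runs over the vertices of $\{Q\in\mathcal C_g:\langle Q\rangle=1\}$. The linear map $Jq=q+\frac{\epsilon}{1-\epsilon}\langle q\rangle e_*$ sends $\mathcal C_g$ onto the cone generated by these rows, and it sends $W_x-\epsilon e_*$ to $W_x$. Set $v=J^{\otimes n}u$, so that $\langle v\rangle=(1-\epsilon)^{-n}\langle u\rangle=0$. Applying $J^{\otimes n}$ to (6) shows that $W_{\mathbf x}+tv$ is a nonnegative combination of rows of $W'^n$. Its entries sum to one, so it lies in $\mathrm{co}(W'^n)$. By Proposition 1, $W\preceq_{n,\kappa}W'$.

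Let $P$ be a row of $W$ with $\langle g,P\rangle=1$. Then $g\le1/\omega$ on the support of $P$. Every $Q'\in\mathrm{co}(W')$ has $\langle g,Q'\rangle\le1-\epsilon$, hence
$$\epsilon\le\sum_yg(y)\max\{P(y)-Q'(y),0\}\le\|P-Q'\|_{TV}/\omega .$$
Thus $\delta(W,W')\ge\omega\epsilon$. Taking the supremum over $g$ proves the lower bound.

Finally, Lemma 1 gives $R_{n+m}\le R_nR_m$, so the statement about the limit follows from Fekete's lemma. ∎

### D. Single-letter formulas

For $g\in\mathcal G$, let $r(g)=\min\{\tau,\langle g,\mu\rangle\}/b(g)$. Define
$$\rho_+=\sup_{g\in\mathcal G}r(g),\qquad\rho_-=\sup\{r(g):\ g\in\mathcal G,\ \langle g,\mu\rangle\le\tau\}.$$

**Proposition 2.** *For every $W$ and $n\ge1$, we have $\rho_-^n\le R_n\le\rho_+^n$, and*
$$\frac{\tau-w}{\bar\tau-w}\le\rho_-\le\rho(W)\le\rho_+\le\frac\tau{\bar\tau}.$$
*Moreover:*

*(a) If $W$ has a zero entry, or if its matrix rank is at most $|\mathcal Y|-2$, then $\rho_-=\rho_+=\tau/\bar\tau$.*

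*(b) If $\mu$ is a nonnegative combination of the rows of $W$, or if $|\mathcal X|=2$, then $\rho_-=\rho_+$.*

*Proof.* See Appendix A. ∎

In cases (a) and (b), the two bounds of Theorem 1 are explicit and differ by a factor $O(n)$. For the remaining channels, Theorem 1 as proved matches the two bounds only in exponential rate, so the factor $O(n)$ mentioned in Section I is claimed only in cases (a) and (b).

The first condition in (b) holds, for instance, when the columns of $W$ are permutations of each other. The binary erasure channel with erasure probability $\epsilon$ has $\rho=\epsilon/(2-\epsilon)$. The binary symmetric channel with crossover probability $\epsilon\le1/2$ has $\rho=\epsilon/(2-3\epsilon)$.

**Corollary 1.** *For every $W$, $n\ge1$ and $\kappa\ge1$,*
$$\frac{\omega}{2\kappa n}\Big(\frac{\tau-w}{\bar\tau-w}\Big)^n\le\delta_{n,\kappa}(W)\le\frac\tau\kappa\Big(\frac\tau{\bar\tau}\Big)^{n-1}.$$

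Taking $n=1$ and $\kappa\to\infty$ recovers the converse part of [3, Theorem 2]. We can also say exactly which other restrictions of this type preserve that theorem.

**Corollary 2.** *Assume that $C(W)>0$, and let $\mathcal S$ be a nonempty set of pairs $(n,\kappa)$. The following conditions are equivalent:*

*(a) $W$ is input-degraded from every $W'$ that satisfies $W\preceq_{n,\kappa}W'$ for all $(n,\kappa)\in\mathcal S$.*

*(b) Either $\tau=0$, or $\mathcal S$ is unbounded.*

*Proof.* Since $\tau/\bar\tau<1$, the upper bound in Corollary 1 shows that (b) implies (a). Suppose that $\tau>0$ and that $\mathcal S$ is bounded coordinatewise by $(n,\kappa)$. We have $\tau-w\ge\tau/2>0$, so some $W'$ satisfies $W\preceq_{n,\kappa}W'$ and $\delta(W,W')>0$. A decoder may ignore output symbols, so this $W'$ satisfies all the comparisons indexed by $\mathcal S$. ∎

## IV. Deterministic decoders

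### A. Separation by reliable decoders

A randomized decoder can implement the function $f$ of (1) with one output symbol. A deterministic decoder must draw its randomness from outputs whose distribution is chosen by the encoder. The next lemma shows that logarithmically many outputs suffice. Its proof adapts the martingale extractor of Beigi, Bogdanov, Etesami and Guo [12].

For a row $P$ of $W$ and a set $A\subset\mathcal Y^m$, define the *advantage* of $(P,A)$ over $W'$ as $P^{\otimes m}(A)-\max_{\mathbf x'}W'_{\mathbf x'}(A)$.

**Lemma 2.** *Let $0<\delta\le\delta(W,W')$.*

*(a) If $m\ge\frac{18}\omega\log\frac{32}{\delta^2}$, some pair $(P,A)$ has advantage at least $\delta^2/32$ and satisfies $P^{\otimes m}(A)\ge1-\delta/2$.*

*(b) If $m\ge200/\delta$, some pair $(P,A)$ has advantage at least $\delta/5$.*

*Proof.* See Appendix B. ∎

We use these sets to test a prefix, in the manner of [7].

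**Lemma 3.** *Let $(P,A)$, with $A\subset\mathcal Y^m$, have advantage $\gamma>0$. Let $\mathcal D_0$ be a $(k,M)$-decoder with $M\ge2$ and $P_{e,\mathcal D_0}(W)=\epsilon$. Then some $(m+k,M)$-decoder $\mathcal D$ satisfies*
$$P_{e,\mathcal D}(W)\le1-P^{\otimes m}(A)+\epsilon,\qquad P_{e,\mathcal D}(W')-P_{e,\mathcal D}(W)\ge\gamma/2-\epsilon .$$

*Proof.* If the first $m$ outputs lie in $A$, let $\mathcal D$ apply $\mathcal D_0$ to the other outputs. Otherwise, let it return message $1$.

Write $\alpha=P^{\otimes m}(A)$. On $W$, use the row $P$ throughout the prefix, followed by an optimal codeword for $\mathcal D_0$. The success probability of message $1$ does not decrease, and that of each other message is multiplied by $\alpha$. On $W'$, each message other than $1$ has success probability at most $\alpha-\gamma$. Hence
$$1-P_{e,\mathcal D}(W)\ge\frac{1+(M-1)\alpha}M-\epsilon,\qquad1-P_{e,\mathcal D}(W')\le\frac{1+(M-1)(\alpha-\gamma)}M .$$
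Both claims follow. ∎

**Theorem 2.** *Let $0<R<C(W)$. There exist $c>0$ and $n_0$, depending only on $W$ and $R$, with the following property. If $n\ge n_0$, $2\le M\le e^{nR}$ and $\delta(W,W')\ge e^{-cn}$, then some $(n,M)$-decoder $\mathcal D$ satisfies*
$$P_{e,\mathcal D}(W)\le e^{-cn}\qquad\text{and}\qquad P_{e,\mathcal D}(W')\ge P_{e,\mathcal D}(W)+e^{-2cn}/128 .$$

*Proof.* Fix $R'\in(R,C(W))$. By the random coding bound [13, Section 5.6], there exists $E>0$ such that for all $k$ and all $M\le e^{kR'}$, some $(k,M)$-decoder has error probability at most $e^{-kE}$ on $W$. Choose $c>0$ so small that
$$(1-36c/\omega)R'>R,\qquad(1-36c/\omega)E>2c .$$
Put $\delta=e^{-cn}$, $m=\lceil\frac{18}\omega\log\frac{32}{\delta^2}\rceil$ and $k=n-m$. Since $k/n\to1-36c/\omega$, we have $kR'\ge nR$ and $e^{-kE}\le\delta^2/128$ for all large $n$. Now apply Lemma 2(a) and Lemma 3. ∎

In particular, fix any $M\ge2$. A channel $W$ of positive capacity is input-degraded from $W'$ if and only if $P_{e,\mathcal D}(W')\le P_{e,\mathcal D}(W)$ for all deterministic decoders with $M$ messages.

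### B. The worst-case deficiency

**Definition 2.** Let $\delta_n^{\det}(W)$ be the supremum of $\delta(W,W')$ over all $W'$ such that $P_{e,\mathcal D}(W')\le P_{e,\mathcal D}(W)$ for every $M$ and every $(n,M)$-decoder $\mathcal D$.

Clearly $\delta_n^{\det}(W)\ge\delta_{n,1}(W)$. This gives no information when $\tau=0$, so a second construction is needed.

**Proposition 3.** *Assume that $|\mathcal Y|\ge3$ and that $W$ is not input-equivalent to a deterministic channel. There exist $c_1,c_2>0$ such that for every $n$, some $W'$ satisfies $\delta(W,W')\ge c_1c_2^n/n$ and*
$$\max_{\mathbf x'}W'_{\mathbf x'}(A)\ge\max_{\mathbf x}W_{\mathbf x}(A)\qquad\text{for all }A\subset\mathcal Y^n.\tag{7}$$

*Proof.* See Appendix C. ∎

Here two channels are *input-equivalent* if their rows have the same convex hull. Condition (7) implies that $W'$ does at least as well as $W$ for every deterministic decoder of blocklength $n$, under every prior.

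**Theorem 3.** *Let $W$ be any channel.*

*(a) If $C(W)=0$, then $\delta_n^{\det}(W)=1-w$ for every $n$.*

*(b) If $C(W)>0$ and $W$ is input-equivalent to a deterministic channel, then $\delta_n^{\det}(W)=0$ for every $n$.*

*(c) In all other cases, there exist $0<c\le c'$ such that $e^{-c'n}\le\delta_n^{\det}(W)\le e^{-cn}$ for all large $n$.*

*These statements remain true if Definition 2 is restricted to $M=2$.*

*Proof.* (a) All rows equal one distribution $P$. Every $(n,M)$-decoder has error probability $1-1/M$ on $W$, and a constant encoder achieves this value on any $W'$. Hence $\delta_n^{\det}(W)=\max_Q\|P-Q\|_{TV}=1-w$.

(b) The set $\mathrm{co}(W)$ is the convex hull of at least two rows of the form $e_y$. For each of them, the two-message decoder that reports whether the first output equals $y$ makes no error on $W$. If it makes no error on $W'$, then $e_y$ is a row of $W'$.

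(c) The upper bound is Theorem 2 with $M=2$. For $|\mathcal Y|\ge3$, the lower bound is Proposition 3. For $|\mathcal Y|=2$, we have $\tau>0$, since otherwise both point masses would be rows of $W$. The lower bound then follows from Corollary 1. ∎

### C. A bound that is uniform in the channel

Let $d(W)=\max_{x,\tilde x}\|W_x-W_{\tilde x}\|_{TV}$. Since $\tau\le1-d(W)$ and $\bar\tau\ge1+d(W)$, Corollary 1 gives exponential decay uniformly over channels with $d(W)\ge d_0>0$. This uniformity is lost for deterministic decoders.

**Theorem 4.** *Let $0<d_0\le1$. For all $n$ that are large enough in terms of $d_0$,*
$$\frac1{16n}\le\sup_{W:\,d(W)\ge d_0}\delta_n^{\det}(W)\le\frac{400}n,$$
*where the supremum is over all finite alphabets. The upper bound needs only two messages, and the lower bound needs only three inputs and three outputs.*

*Proof.* Suppose that $d(W)\ge d_0$ and $\delta(W,W')\ge400/n$. Lemma 2(b), with $m=\lceil n/2\rceil$, gives advantage at least $80/n$. Two rows at distance at least $d_0$ have Bhattacharyya coefficient at most $(1-d_0^2)^{1/2}$. The corresponding repetition code of length $k=\lfloor n/2\rfloor$ has maximum-likelihood error probability at most $e^{-kd_0^2/2}$, which is less than $40/n$ for large $n$. Lemma 3 now gives an $(n,2)$-decoder that is strictly better on $W$ than on $W'$.

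For the lower bound, let $\mathcal Y=\{1,2,3\}$ and $t=1/(8n)$. Let $W$ have rows $e_1$, $e_2$ and $P=(1-t,0,t)$. Let $W'$ have rows $e_1$, $e_2$ and $(0,\frac12,\frac12)$. Then $d(W)=1$, and $f=(\frac12,0,1)$ in (1) gives $\delta(W,W')\ge t/2$.

To verify (7), fix $A$ and $\mathbf x$. Let $W'$ copy the deterministic rows used by $\mathbf x$. In the remaining $k$ coordinates, let $B\subset\{1,3\}^k$ be the set of words that complete these deterministic outputs to an element of $A$. If $B$ contains the all-one word, then $W'$ hits $A$ with probability one. Otherwise, use $Q=(1-4t,2t,2t)\in\mathrm{co}(W')$ in those coordinates. Every $\mathbf y\in B$ contains a $3$, so
$$Q^{\otimes k}(\mathbf y)\ge2(1-4t)^nP^{\otimes k}(\mathbf y)\ge P^{\otimes k}(\mathbf y).$$
A mixture of rows of $W'^n$, and hence some row, therefore gives $A$ probability at least $W_{\mathbf x}(A)$. ∎

## V. Conclusion

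For a channel of positive capacity, the arbitrarily unbalanced priors in Nasser's theorem can be exchanged for blocklength, at the exponential rate $\rho(W)$. Randomization at the decoder can be removed as well, and the convergence remains exponential for each such channel.

Two questions are left open. Does $\rho(W)$ have a single-letter formula for the strictly positive channels not covered by Proposition 2? In case (c) of Theorem 3, does $\delta_n^{\det}(W)^{1/n}$ converge, and to what limit?

## Appendix A: Proof of Proposition 2

Lemma 1 gives $R_n\le\rho_+^n$, and $\rho_+\le\tau/\bar\tau$ by definition.

Choose $y_0$ with $\mu(y_0)=w$, and let $g_0=(1-e_{y_0})/(1-w)\in\mathcal G$. Direct computation gives
$$\langle g_0,\mu\rangle=\frac{\tau-w}{1-w}\in[\tau-w,\tau],\qquad\langle g_0,\bar\mu\rangle+1-\ell(g_0)=\frac{\bar\tau-w}{1-w}\ge\bar\tau .$$
Hence $\rho_-\ge r(g_0)=(\tau-w)/(\bar\tau-w)$.

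Now let $g\in\mathcal G$ satisfy $s:=\tau-\langle g,\mu\rangle\ge0$, and let $y_*$ be a zero of $g$. We claim that $R_n\ge r(g)^n$.

Suppose first that $s\le\mu(y_*)$. The vector $\nu=\mu-se_{y_*}$ satisfies $0\le\nu\le W_x$ entrywise, and $\langle g,\nu\rangle=\langle\nu\rangle=\langle g,\mu\rangle$. Thus $\nu$ and all $W_x-\nu$ belong to $\mathcal C_g$. By (3), $a_n(g)\ge\langle g,\mu\rangle^n$, which proves the claim in this case. This case includes $g_0$.

If $s>\mu(y_*)$, then $r(g)\le(\tau-w)/\bar\tau\le r(g_0)$, and the claim follows from the first case. Therefore $R_n\ge\rho_-^n$, and Theorem 1 gives $\rho_-\le\rho(W)\le\rho_+$.

If $w=0$, the bounds coincide, and both (a) and (b) hold. From now on, assume that all entries of $W$ are positive.

If the rank of $W$ is at most $|\mathcal Y|-2$, some $f\ne0$ is orthogonal to $\mu$ and to all rows. Choose its sign so that $\langle f,\bar\mu\rangle\ge0$. Positivity of the rows implies that $\max f>0$. The function $g=1-f/\max f$ belongs to $\mathcal G$ and satisfies $\ell(g)=1$, $\langle g,\mu\rangle=\tau$ and $\langle g,\bar\mu\rangle\le\bar\tau$. Hence $\rho_-\ge\tau/\bar\tau$, which proves (a).

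If $\mu$ is a nonnegative combination of rows, the coefficients sum to $\tau$. Then $\langle g,\mu\rangle\le\tau$ for every $g\in\mathcal G$, so $\rho_-=\rho_+$.

If $|\mathcal X|=2$, then $\mu+\bar\mu$ is the sum of the two rows. It follows that $r(g)=\lambda/(2-\lambda)$, where $\lambda=\min\{\tau,\langle g,\mu\rangle\}$. Suppose that $\langle g,\mu\rangle>\tau$ and $g(y_*)=0$. The function $g'=(1-e_{y_*})/(1-\mu(y_*))$ satisfies $\langle g',\mu\rangle\le\tau$. Dividing each point of the segment from $g$ to $g'$ by its value under $h_W$ gives a continuous path in $\mathcal G$. Some $g''$ on this path has $\langle g'',\mu\rangle=\tau$, and then $r(g'')=r(g)$. This proves (b). ∎

## Appendix B: Proof of Lemma 2

We first describe a walk with shrinking steps, similar to the one in [12]. We analyze it with the potential $\sqrt{z(1-z)}$, which is familiar from channel polarization [14].

Let $S\subset\mathcal Y$, $\psi:S\to[-1,1]$ and $z,\eta\in(0,1)$. For $\mathbf y\in S^m$, define
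$$Z_0=z,\qquad Z_i=Z_{i-1}+Z_{i-1}(1-Z_{i-1})\psi(y_i),\qquad A=\{\mathbf y\in S^m:Z_m\ge1-\eta\}.$$
All $Z_i$ lie in $(0,1)$. If the $y_i$ are independent with distributions $Q_i$ on $S$, then
$$\mathbb EZ_m=z+\sum_{i=1}^m\langle\psi,Q_i\rangle\,\mathbb E[Z_{i-1}(1-Z_{i-1})],\qquad\mathbb P[A]\le\mathbb EZ_m+\eta.\tag{8}$$

Let $\Phi_i=\sqrt{Z_i(1-Z_i)}$. Then $\Phi_i=\Phi_{i-1}\sqrt{\alpha\beta}$, where $\alpha=1+(1-Z_{i-1})\psi(y_i)$ and $\beta=1-Z_{i-1}\psi(y_i)$. Since $\alpha-\beta=\psi(y_i)$ and $\alpha+\beta\le3$,
$$\sqrt{\alpha\beta}=\frac{\alpha+\beta}2-\frac{\psi(y_i)^2}{2(\sqrt\alpha+\sqrt\beta)^2}\le1+\frac{(1-2Z_{i-1})\psi(y_i)}2-\frac{\psi(y_i)^2}{12}.$$
Outside $A$, we have $Z_m\le\Phi_m/\sqrt\eta$. Hence, if all $y_i$ have distribution $P$,
$$P^{\otimes m}(A)\ge\mathbb EZ_m-\eta^{-1/2}\exp\Big(\frac m2|\langle\psi,P\rangle|-\frac m{12}\langle\psi^2,P\rangle\Big).\tag{9}$$

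For the rest of the proof, let $f$ attain the maximum in (1), and let $P$ be a row of $W$ with $\langle f,P\rangle=h_W(f)$.

*Proof of (a).* Let $S$ be the support of $P$, and put $\eta=\delta^2/32$. Call a row $Q$ of $W'$ *concentrated* if $Q(S)\ge1-\delta/2$. For such a row, $\tilde Q=Q(\cdot|S)$ is within total variation distance $\delta/2$ of $Q$, so
$$\langle f,\tilde Q\rangle\le\langle f,P\rangle-\delta/2.\tag{10}$$
If $f$ is constant on $S$, then (10) shows that no row is concentrated, and $A=S^m$ works.

Otherwise, let $\psi$ be the restriction of $f-\langle f,P\rangle$ to $S$, divided by its largest absolute value on $S$. The divisor is at most one. Thus $\langle\psi,P\rangle=0$, $\langle\psi^2,P\rangle\ge\omega$, and $\langle\psi,\tilde Q\rangle\le-\delta/2$ for every concentrated $Q$. Run the walk from $z=1-\delta/4$. By (8), (9) and the assumption on $m$,
$$P^{\otimes m}(A)\ge z-\eta\ge1-\delta/2+\eta .$$

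Consider a product $Q_1\otimes\cdots\otimes Q_m$ of rows of $W'$. If some $Q_i$ is not concentrated, the probability of $A\subset S^m$ is less than $1-\delta/2$. If all are concentrated, this probability is at most the probability of $A$ under $\bigotimes_i\tilde Q_i$. Every summand in (8) is then negative. Keeping only the first, we get the upper bound
$$z-\tfrac\delta2z(1-z)+\eta\le z-2\eta .$$
In both cases, the probability is at most $P^{\otimes m}(A)-\eta$.

*Proof of (b).* It suffices to treat $\delta=\delta(W,W')$. Let $S=\mathcal Y$, $\psi=f-h_{W'}(f)$ and $s=\langle\psi^2,P\rangle\le1$. Then $\langle\psi,P\rangle=\delta$, and $\langle\psi,Q\rangle\le0$ for every row $Q$ of $W'$.

Suppose that $s\le12\delta$. We use the standard product test $L=\prod_i(1+\psi(y_i)/48)$, $A=\{L\ge4\}$. Under any row of $W'^m$, we have $\mathbb EL\le1$, so $A$ has probability at most $1/4$. Under $P^{\otimes m}$, the inequality $(1+u)^{-1}\le1-u+2u^2$, valid for $u\ge-1/2$, gives $\mathbb EL^{-1}\le(1-\delta/96)^m$. Hence $P^{\otimes m}(A^c)\le4e^{-200/96}<1/2$, and the advantage is at least $1/4$.

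Suppose that $s>12\delta$. Run the walk with $z=1/2$ and $\eta=\delta/(5s)$. By (8), every row of $W'^m$ gives $A$ probability at most $1/2+\eta$. Under $P^{\otimes m}$, the conditional expectation of $\alpha\beta$ given the past is at least $1-\delta-s/4\ge1-s/3$. Thus $\mathbb E[Z_i(1-Z_i)]\ge\frac14(1-s/3)^i$. Since $ms\ge2400$, (8) gives
$$\mathbb EZ_m\ge\frac12+\frac{3\delta}{4s}\big(1-e^{-ms/3}\big)\ge\frac12+3\eta .$$
The last term in (9) is at most $\eta^{-1/2}e^{-ms/24}$. This is at most $\eta$, because $ms/24\ge5/(3\eta)\ge\frac32\log(1/\eta)$. Therefore $P^{\otimes m}(A)\ge1/2+2\eta$, and the advantage is at least $\eta\ge\delta/5$. ∎

## Appendix C: Proof of Proposition 3

Some output $y_2$ has $\bar\mu(y_2)>0$ although $e_{y_2}$ is not a row of $W$. Indeed, otherwise $\mathrm{co}(W)$ would be a convex hull of point masses. Call $x$ *active* if $W(y_2|x)>0$. If some active row has a zero entry, let $y_1$ be the position of such an entry. If not, let $y_1$ be any output other than $y_2$. Put
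$$\lambda=\min_{x\text{ active}}\frac{W(y_1|x)}{W(y_1|x)+W(y_2|x)}\in[0,1).$$

Let $T_s\in\mathrm{DMC}_{\mathcal Y,\mathcal Y}$ change $y_2$ into $y_1$ with probability $s$, and leave its input unchanged otherwise. Then $W=T_\lambda\circ V$, where
$$V(y_2|x)=\frac{W(y_2|x)}{1-\lambda},\qquad V(y_1|x)=W(y_1|x)-\frac{\lambda W(y_2|x)}{1-\lambda}\ge0,$$
and $V$ agrees with $W$ in the other columns.

No row of $V$ equals $e_{y_2}$. For $\lambda=0$, this holds because $V=W$. For $\lambda>0$, the choice of $y_1$ forces every active row of $W$ to have full support, and there is a third output symbol. Consequently, there exist $\theta>0$ and a mapping $\phi:\mathcal X\to\mathcal Y\setminus\{y_2\}$ with $V(\phi(x)|x)\ge\theta$ for all $x$. Define
$$\sigma=(1-\lambda)(\theta\omega)^n/n,\qquad W'=T_{\lambda+\sigma}.$$

To prove (7), fix $A$ and $\mathbf x$ with $\alpha=W_{\mathbf x}(A)>0$. Then $\alpha\ge\omega^n$. Every $T_s^n$ transmits the word $\phi(\mathbf x)=(\phi(x_1),\dots,\phi(x_n))$ unchanged. If this word lies in $A$, then $W'$ hits $A$ with probability one.

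Otherwise, let $\beta=\max_{\mathbf z}T_\lambda^n(A|\mathbf z)$. In the average
$$\alpha=\sum_{\mathbf z}V^n(\mathbf z|\mathbf x)\,T_\lambda^n(A|\mathbf z),$$
the term $\mathbf z=\phi(\mathbf x)$ has weight at least $\theta^n$ and value zero. Hence $\alpha\le(1-\theta^n)\beta$, which implies that $\beta\ge\alpha+(\theta\omega)^n$. Replacing $T_\lambda$ by $W'$ changes each row of the $n$-fold extension by at most $n\sigma\le(\theta\omega)^n$ in total variation. This proves (7).

Finally, let $f(y_1)=0$, $f(y_2)=1$, and $f=1-\lambda-\sigma$ elsewhere. Then $h_{W'}(f)=1-\lambda-\sigma$. An active input $x$ attaining the minimum in the definition of $\lambda$ satisfies
$$\langle f,W_x\rangle-h_{W'}(f)=\sigma\big(W(y_1|x)+W(y_2|x)\big)\ge\omega\sigma .$$
By (1), the proposition holds with $c_1=\omega(1-\lambda)$ and $c_2=\theta\omega$. ∎
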